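\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}

\title{Uncertainty propagation through trained ReLU networks:\\ The cost of exact results for every network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\per}{per}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\maketitle

\begin{abstract}
We show that the cost of computing the output mean or variance of an individual trained ReLU network to high precision, for multivariate Gaussian input, is governed by one integer $h$, the order of the function it represents. Any method that does this for one network of order $h$ also computes the $h$-variate Gaussian distribution function, clique numbers of graphs on $h$ vertices, and permanents. No assumption is made on the weights. Together with an upper bound, this classifies all networks of moderate depth, subject to complexity hypotheses. A generic network either collapses to a single hidden layer or has the largest possible order.
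\end{abstract}

\section{Introduction}\label{sec:intro}

A prediction made from measured data can only be trusted if we know how the uncertainty of the measurement affects it. In \emph{uncertainty propagation through a trained model}, the model is fixed, each new measurement arrives with its own mean and covariance, and we ask for the mean and variance of the prediction.

Monte Carlo sampling applies to any model, but every extra digit costs a hundred times as many samples. An exact analytical expression, when there is one, delivers any number of digits cheaply. Thompson and McCrory~\cite{TM} found such expressions for multi-layer perceptrons (MLPs) with one hidden ReLU layer and Gaussian input. They raised the questions of deeper networks and of computational complexity.

It is not difficult to design a deep network whose mean is hard to compute. That is of little help to someone holding a particular trained network, which might have some special structure that a tailored method could exploit. The relevant question is: \emph{through which networks can uncertainty be propagated exactly and efficiently?}

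In this paper we answer this question in terms of the \emph{order} $h$ of a network. This is the least number such that the network function is a sum of affine functions, each switched on by at most $h$ linear inequalities. We prove three results.
\begin{enumerate}
\item Exact propagation through \emph{any one} network of order $h$ is at least as hard as evaluating the $h$-variate Gaussian distribution function, and as finding the clique number of an arbitrary graph on $h$ vertices (Theorem~\ref{thm:main}). This is our main result. It is unconditional, and it holds for the mean and for the variance separately.
\item With $L$ hidden layers, exact propagation has polynomial cost with exponent $O(hL+1)$ (Theorem~\ref{thm:upper}). Hence, if the permanent is hard, a family of networks of polylogarithmic depth admits exact propagation at quasi-polynomial cost if and only if its order is polylogarithmic (Corollary~\ref{cor:class}).
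\item In every MLP architecture, a generic network either collapses to one hidden layer, or has order equal to the smaller of the input dimension and the width of the first layer (Theorem~\ref{thm:generic}).
\end{enumerate}
So among wide generic MLPs with many inputs, the case solved in~\cite{TM} is the only tractable one.

\subsection{Paper structure}

Section~\ref{related} discusses earlier work. Section~\ref{architecture} defines the networks, their order and the cost of propagation. The general results are stated in Section~\ref{results} and applied to generic networks in Section~\ref{generic}, and Section~\ref{discussion} concludes. The theorems are proved in the appendices.

\section{Related work}\label{related}

The closest work is~\cite{TM}. For one hidden layer it expresses the mean and variance through univariate and bivariate Gaussian integrals, building on~\cite{FH} and replacing the series of~\cite{WNM}. Layerwise formulae of this kind can be chained by Gaussian moment matching~\cite{WNM,KL}, and higher cumulants can be propagated through wide random networks~\cite{Wu}. For deep networks these methods are approximate. Exact descriptions through Gaussian orthant probabilities are given in~\cite{CM}, with one term per activation pattern. In the negative direction, families of distributions that are preserved by all ReLU layers must be degenerate~\cite{MW}. This restricts layerwise methods, but not algorithms in general.

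Hardness results in this area usually build the hard instance into the object under study. This is so for volumes of polytopes~\cite{DF} and for narrow deep networks~\cite{BCCW}, and also for the hardness of verification under parameter noise~\cite{Sol}, where the network is designed before it is perturbed. In our setting the network is given and only the input distribution may be chosen. To our knowledge, no lower bound of this kind was known. The nearest analogue is the principle that a linear combination of homomorphism counts is as hard as its hardest term~\cite{CDM}. There the number of terms is treated as a constant, whereas here it can be exponential.

We use several known ideas. The order is the degree in the Heaviside filtration of Varchenko and Gelfand, and its description by jumps along flags (Lemma~\ref{lem:jumps}) is essentially theirs~\cite{VG}. A related invariant determines the least arity in a representation by maxima of affine functions~\cite{KPS}. That the Fourier transform of a polyhedron is governed by its vertices goes back to Brion~\cite{Brion}. That integrals of powers of a quadratic form over a simplex encode clique numbers is due to Baldoni et al.~\cite{BBDKV}. The main new step is to extract these integrals, in polynomial time, from the output moments of an arbitrary network.

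\section{Neural network architecture}\label{architecture}

An MLP with $L$ hidden layers maps an input $V=X^0\in\RR^m$ to an output $Y=F(V)$ by
$$W^l=A_l^TX^{l-1}+c_l\in\RR^{p_l},\qquad X^l=(W^l)_+\quad(l=1,\ldots,L),\qquad Y=\beta^TX^L+d,$$
where $x_+=\max(x,0)$ acts componentwise. The parameters are rational, and $n$ denotes the total number of bits in the description of the network.

Our main theorem covers a wider class of models. A finite set $\cA$ of hyperplanes cuts $\RR^m$ into open \emph{cells}. We call $F$ \emph{piecewise affine} if, for some $\cA$, it agrees on each cell with an affine function, called its \emph{piece}. Continuity is not required. We say that $F$ has \emph{size at most $s$} if $m\le s$, the hyperplanes have equations with integer coefficients, the coefficients of all pieces are integers divided by one common denominator, and all these integers are at most $2^s$ in absolute value. The number of hyperplanes may be exponential in $s$.

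Each coefficient of a piece of an MLP is a sum over paths of products of distinct parameters, so an MLP has size $O(n)$. Networks with convolutions, skip connections or max-pooling are also continuous and piecewise affine. Decision forests, and indicator functions $\ind\{F\le y\}$ of network outputs, are piecewise constant.

\begin{definition}
The \emph{order} $h(F)$ of a piecewise affine function is the least $h\ge0$ such that $F$ is almost everywhere a finite sum of terms $P\,\ind_C$, where $P$ is affine and $C$ is an intersection of at most $h$ half-spaces.
\end{definition}

The order depends on the function and not on its parametrisation. A network with one hidden layer has order at most $1$, while $(\min_i x_i)_+$ has order $m$ by Lemma~\ref{lem:jumps}.

Now let $V\sim\mathcal N(\lambda,\Lambda)$. A \emph{mean oracle} for $F$ receives an integer $b$, a vector $\lambda$ and a positive definite matrix $\Lambda$, both with $b$-bit rational entries. It returns $\EE F(V)$ to within $2^{-b}$, and a call counts as $b$ steps. A \emph{variance oracle} does the same for $\Var F(V)$.

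The \emph{cost of exact propagation} $T(F,b)$ is the size of the smallest Boolean circuit that performs this task for a given $b$. Every statement about $T$ holds for the mean and for the variance. The circuit may depend on $F$ in any way, so the effort of studying the trained network and deriving a formula for it is not charged. Throughout, $\poly(\cdot)$ denotes a polynomial that does not depend on $F$.

\section{Complexity results for exact uncertainty propagation}\label{results}

Write $\Phi_h(a;\Sigma)$ for the cumulative distribution function (cdf) of a centred Gaussian vector in $\RR^h$ with unit variances and correlation matrix $\Sigma$. The formulae of~\cite{TM} compute output moments from Gaussian cdfs. Our main result goes in the opposite direction.

\begin{theorem}\label{thm:main}
Let $F$ be piecewise affine, of size at most $s$ and of order $h\ge1$. Suppose that $F$ is continuous and we have a mean oracle or a variance oracle for it, or that $F$ is piecewise constant and we have a mean oracle. Then a deterministic algorithm, using the oracle and $\poly(s)$ bits of advice that depend only on $F$, computes
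\begin{enumerate}[(a)]
\item $\Phi_h(a;\Sigma)$ to within $2^{-b}$, for any $a$ and nonsingular $\Sigma$ with $b$-bit entries, in time $\poly(s,b,\|\Sigma^{-1}\|)$;
\item the clique number of any graph on $h$ vertices, in time $\poly(s)$;
\item the permanent of any $k\times k$ matrix of zeros and ones with $4k^2\le h$, in time $\poly(s)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}, and we indicate here where the difficulty lies. Order $h$ is witnessed by a nonzero alternating sum of $2^h$ pieces of $F$ around a corner. Nothing else is known about these pieces, so the corner may be buried under exponentially many other terms. Removing them by inclusion--exclusion would take $2^h$ calls, which is as slow as finding a clique by exhaustive search. Instead we extrapolate to an \emph{imaginary} input mean. The $2^h$ orthants around the corner can then all be deformed onto one imaginary orthant, and their orientations supply exactly the signs of the alternating sum.

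The theorem also bears on activations that differ from the ReLU by a bounded function, such as softplus, GELU and SiLU. For such a network, $F(tx)/t$ is uniformly within $2^{O(n)}/t$ of the ReLU network $F_0$ with the same weights and zero biases. An oracle for $F$ thus gives one for $F_0$, and Theorem~\ref{thm:main} applies with $h=h(F_0)$.

At moderate depth, high order is the only obstacle. The following bound is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
An MLP with $L$ hidden layers, $n$ bits and order $h$ satisfies $T(F,b)\le(nb)^{O(hL+1)}$.
\end{theorem}

To turn Theorem~\ref{thm:main} into lower bounds on $T$, we consider two hypotheses.
\begin{itemize}
\item[(H1)] For some $c>0$ and all large $k$, the permanent of $k\times k$ matrices of zeros and ones requires circuits of size at least $2^{k^c}$.
\item[(H2)] For every $\delta>0$ and all large $k$, 3-SAT with $k$ clauses requires circuits of size at least $2^{k^{1-\delta}}$.
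\end{itemize}
The second is a circuit form of the Satisfiability Hypothesis~\cite{SH}. We do not use the Exponential Time Hypothesis, whose recently announced refutation leaves the Satisfiability Hypothesis standing~\cite{MIT}.

\begin{corollary}\label{cor:class}
Let $F_n$ be any sequence of MLPs, where $F_n$ has at most $n$ bits, $L_n$ hidden layers and order $h_n$.
\begin{enumerate}[(a)]
\item If $h_n\ge n^{\Omega(1)}$, then exact propagation through this sequence is $\#\mathrm P$-hard under polynomial-size circuit reductions.
\item Assume (H1) and $L_n\le(\log n)^{O(1)}$. Then $T(F_n,b)\le2^{(\log nb)^{O(1)}}$ if and only if $h_n\le(\log n)^{O(1)}$.
\item Assume (H2), $L_n=n^{o(1)}$ and $h_n\ge n^{\Omega(1)}$. Then, for every sufficiently large constant $C$,
$$\log T(F_n,n^C)=h_n^{1+o(1)}.$$
\end{enumerate}
\end{corollary}

\begin{proof}
Fix the advice in Theorem~\ref{thm:main} and replace each oracle call by a circuit. For all large $C$, this gives circuits of size $n^{O(1)}T(F_n,n^C)$ for permanents with $k=\lfloor\sqrt{h_n}/2\rfloor$ and for clique numbers on $h_n$ vertices. The latter decide 3-SAT with $\lfloor h_n/3\rfloor$ clauses, by the usual reduction with one vertex per occurrence of a literal. This proves (a), since the permanent is $\#\mathrm P$-hard~\cite{Val}, and it proves the lower bounds in (b) and (c). The upper bounds follow from Theorem~\ref{thm:upper}.
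\end{proof}

\section{Application to generic networks}\label{generic}

Every order up to $R:=\min(m,p_1)$ is conceivable for an MLP. The next result, proved in Appendix~\ref{app:generic}, shows that intermediate values require an algebraic coincidence among the parameters.

\begin{theorem}\label{thm:generic}
Fix any architecture $(m,p_1,\ldots,p_L)$ with $L\ge1$.
\begin{enumerate}[(a)]
\item For all parameters outside a proper algebraic subset, either $F$ is an affine function of the first hidden layer $X^1$, or $h(F)=R$.
\item For all parameters and thresholds $y$ outside a proper algebraic subset, if $F$ takes the value $y$ then $\ind\{F\le y\}$ has order $R$.
\end{enumerate}
\end{theorem}

Consider for example generic networks of fixed depth, with $m$ inputs, width $m$ and parameters of $m^{O(1)}$ bits. In the first case of (a), the formulae of~\cite{TM} apply and the cost is polynomial. In the second case, exact propagation is $\#\mathrm P$-hard, and under (H2) the logarithm of its cost is $m^{1+o(1)}$. Narrow later layers do not help, since $R$ does not depend on their widths.

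Part (b) applies already to a single hidden layer. For these networks the mean and variance need only $\Phi_1$ and $\Phi_2$. Yet an exact method for one coverage probability $\mathbb P(Y\le y)$ of the same network would compute $\Phi_R$.

\section{Conclusions}\label{discussion}

The difficulty of exact uncertainty propagation can be read from the geometry of the trained function. At moderate depth, low order gives an exact method. At any depth, high order makes every exact method solve hard counting problems, however well the method is adapted to the network.

These results have limits. They concern polynomially many digits, and so do not conflict with the use of sampling for a few digits. The reduction also uses narrow and very anisotropic Gaussians, placed at a point that depends on the network. Some freedom of this kind is needed in a theorem about every network: the function $(\min_ix_i-2^m)_+$ has order $m$, but its mean vanishes to exponentially many digits for inputs near $\mathcal N(0,I)$.

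Our classification is at the quasi-polynomial scale. A criterion for polynomial cost would presumably have to count the corners of the network as well as measure their order, and we leave this open. We also leave open the classification of very deep networks of low order, which can encode hard problems even with one input~\cite{BCCW}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Order and jumps}

A \emph{step function} for $\cA$ is a function, with values in some vector space, that is constant on each cell. We identify a piecewise affine $F$ with the step function whose value on a cell is its piece, regarded as an element of the space of affine functions on $\RR^m$.

Let $f$ be a step function, let $H\in\cA$, and let $u$ be a vector not parallel to $H$. The \emph{jump} of $f$ across $H$ is
$$\partial_Hf(x)=\lim_{t\downarrow0}\,[f(x+tu)-f(x-tu)],$$
for $x\in H$ lying on no other hyperplane of $\cA$. It is a step function on $H$ for the induced hyperplanes, and it depends on $u$ only through an overall sign. Adding hyperplanes to $\cA$ only adds jumps that are zero.

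A \emph{flat} is a nonempty intersection of hyperplanes of $\cA$. A \emph{flag of length $k$} is a chain of flats $\RR^m=H_0\supset H_1\supset\cdots\supset H_k$ in which $H_i$ has codimension $i$. We call it \emph{essential} for $f$ if $\partial_{H_k}\cdots\partial_{H_1}f$ is not identically zero.

\begin{lemma}[cf.~\cite{VG}]\label{lem:jumps}
The order of a nonzero piecewise affine $F$ is the greatest length of an essential flag. Moreover, $F$ is a sum of terms $P\,\ind_C$, one for each essential flag, where the number of half-spaces defining $C$ is the length of the flag. If $F$ has size at most $s$, each term has $\poly(s)$ bits.
\end{lemma}

\begin{proof}
Let $C$ be an intersection of $k$ half-spaces. The jump of $P\,\ind_C$ across $H$ vanishes unless $H$ bounds one of them. If it does not vanish, it is $\pm P$ times the indicator of an intersection of at most $k-1$ half-spaces of $H$. By linearity, no essential flag is longer than $h(F)$.

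Conversely, choose $u$ parallel to no hyperplane of $\cA$. Let $\pi_H$ be the projection onto $H$ along $u$, and let $H^+$ be the side of $H$ into which $u$ points. For large $t$, the point $x-tu$ lies in a cell that does not depend on $x$. Let $f_\infty$ be the value of $f$ there. Adding up the jumps along the ray gives, for almost every $x$,
$$f(x)=f_\infty+\sum_{H\in\cA}\ind_{H^+}(x)\,\partial_Hf(\pi_Hx).$$
Apply the same identity within $H$ to each nonzero $\partial_Hf$, and continue. Half-spaces pull back to half-spaces under the projections, so we obtain the stated sum. This also proves the first assertion.

Finally, $|\cA|\le2^{\poly(s)}$, and the direction space of each flat has a basis $(e_j)$ with $\poly(s)$ bits. Within that flat we can take $u=\sum_j\tau^je_j$ for some integer $1\le\tau\le m|\cA|+1$. Each half-space involves at most $m$ projections, and each $P$ is a signed sum of at most $2^m$ pieces with a common denominator. This gives the bound on the number of bits.
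\end{proof}

\subsection{Magnifying a corner}

From now on, $F$ and its oracle are as in Theorem~\ref{thm:main}, and all computations may use the oracle and the advice. The function $\sgn$ acts componentwise.

\begin{lemma}\label{lem:zoom}
There is a function $g:\{\pm1\}^h\to[-2^s,2^s]$ such that
$$J:=\sum_{\xi\in\{\pm1\}^h}\xi_1\cdots\xi_h\,g(\xi)\qquad\text{satisfies}\qquad|J|\ge2^{-s},$$
and with the following property. For $X\sim\mathcal N(\mu,\Sigma)$ in $\RR^h$, where $\mu$ and $\Sigma\succ0$ have $b$-bit entries, $[\EE g(\sgn X)]^2$ can be computed to within $2^{-b}$ in time $\poly(s,b)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:jumps}, there are a flag $H_0\supset\cdots\supset H_h$ and a point $v\in H_h$, on no smaller flat, at which the iterated jump of $F$ is nonzero. A solvable system of linear equations and strict inequalities has a solution whose bit length is polynomial in the dimension and the bit length of the coefficients, whatever the number of inequalities~\cite[Chapter 10]{Sch}. So we may take $v$ to have $\poly(s)$ bits.

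\emph{Passing to a piecewise constant function.} If $F$ is piecewise constant, put $G=F$. If $F$ is continuous, every value of $\partial_{H_1}F$ is an affine function that vanishes on $H_1$. The iterated jump at $v$ is a nonzero signed sum of such values, so it has a nonzero partial derivative, say the $j$th. Put $G=\partial F/\partial x_j$. In both cases $G$ is piecewise constant, $|G|\le2^s$, and the iterated jump of $G$ at $v$ is nonzero. Because of the common denominator, this jump is at least $2^{-s}$ in absolute value.

We can compute $[\EE G(V)]^2$ from the oracle. This is immediate if $G=F$. Otherwise $F$ is Lipschitz, so $\EE G(V)=\partial_{\lambda_j}\EE F(V)$. The operator $\partial_{\Lambda_{jj}}-\frac12\partial_{\lambda_j}^2$ annihilates the Gaussian density, and hence both $\EE F(V)$ and $\EE F(V)^2$. The product rule then gives
$$\Big(\partial_{\Lambda_{jj}}-\tfrac12\partial_{\lambda_j}^2\Big)\Var F(V)=[\EE G(V)]^2.$$
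For $b$-bit inputs, the least eigenvalue of $\Lambda$ is at least $2^{-\poly(s,b)}$. Differentiating the density shows that derivatives of the mean and variance up to order three are at most $2^{\poly(s,b)}$, within distance $2^{-\poly(s,b)}$ of $(\lambda,\Lambda)$. Finite differences with $\poly(s,b)$-bit steps therefore give $[\EE G(V)]^2$ to within $2^{-b}$ from either oracle.

\emph{Separating the scales.} Choose vectors $u_i$ of $\poly(s)$ bits, with $u_i$ parallel to $H_{i-1}$ but not to $H_i$. Let $Z'\sim\mathcal N(0,I_m)$ be independent of $X$, and put
$$V=v+tX_hu_h+t^2X_{h-1}u_{h-1}+\cdots+t^hX_1u_1+t^{h+1}Z'.$$
For rational $t>0$, this is Gaussian with rational mean and rational positive definite covariance.

Let $\ell=0$ be the equation of a hyperplane of $\cA$. If $\ell(v)=0$, then the hyperplane contains $H_h$, and so $\nabla\ell\cdot u_i\ne0$ for some $i$. The nonzero numbers among $\ell(v)$ and the $\nabla\ell\cdot u_i$ lie between $2^{-\poly(s)}$ and $2^{\poly(s)}$ in absolute value. Suppose that
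\begin{equation}\label{good}
2^{-K}\le|X_i|\le2^K\quad(i=1,\ldots,h),\qquad|Z'|\le2^K,
\end{equation}
and take $t=2^{-2K-\poly(s)}$. Then, for all $\ell$ simultaneously, $\ell(V)$ has the sign of its first nonzero term in powers of $t$. That sign depends only on $\sgn X$. Hence $G(V)=g(\sgn X)$, where
$$g(\xi)=\lim_{t\downarrow0}G\big(v+t\xi_hu_h+\cdots+t^h\xi_1u_1\big).$$
These $2^h$ values are the ones that occur when the iterated jump of $G$ at $v$ is written out, and that jump is $\pm J$. Finally, a suitable $K=\poly(s,b)$ makes the probability that (\ref{good}) fails at most $2^{-b-2s-3}$. Then $[\EE G(V)]^2$ is within $2^{-b-1}$ of $[\EE g(\sgn X)]^2$.
\end{proof}

The advice consists of $s$, $h$, $j$, $v$, $u_1,\ldots,u_h$ and $J$. The algorithm does not need to know $g$.

\subsection{An imaginary input mean}

Write $\one$ for the vector of ones. Fix a rational symmetric matrix $Q$ with $I\preceq Q\preceq2I$, and for $0<\epsilon<1$ define
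$$\Psi(\epsilon)=\int_{\RR^h}g(\sgn x)\exp\big(\mathrm i\,\one^Tx-\epsilon\,x^TQx\big)\,dx.$$

\begin{lemma}\label{lem:continue}
If $\epsilon$ and the entries of $Q$ have $b$ bits, then $|\Psi(\epsilon)|$ can be computed to within $2^{-b}$ in time $\poly(s,b,1/\epsilon)$.
\end{lemma}

\begin{proof}
Put $\Sigma=(2\epsilon Q)^{-1}$ and $\kappa=\one^T\Sigma\one\le h/(2\epsilon)$, and let $Z\sim\mathcal N(0,\Sigma)$. For real $z$, shifting the Gaussian density gives
$$\varphi(z):=\EE g\big(\sgn(Z+z\Sigma\one)\big)=e^{-\kappa z^2/2}\,\EE\big[g(\sgn Z)\,e^{z\one^TZ}\big].$$
The right side is entire in $z$, and it satisfies $|\varphi(z)|\le2^se^{\kappa(\operatorname{Im}z)^2/2}$. Also
\begin{equation}\label{psi_phi}
\Psi(\epsilon)=(\pi/\epsilon)^{h/2}(\det Q)^{-1/2}e^{-\kappa/2}\varphi(\mathrm i).
\end{equation}

Lemma~\ref{lem:zoom} evaluates $\varphi^2$ at the nodes $0,1/q,\ldots,1$. By Hermite's remainder formula on the circle $|z|=5$, the interpolating polynomial of degree $q$ differs from $\varphi^2$ at $z=\mathrm i$ by at most
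$$\tfrac54\,4^se^{25\kappa}\big(\sqrt2/4\big)^{q+1}.$$
Errors in the nodal values are amplified by at most $\sum_{j=0}^q(\sqrt2\,q)^q/(j!\,(q-j)!)\le8^q$. So we obtain $\varphi(\mathrm i)^2$ to within $2^{-b'}$ by taking $q=O(s+\kappa+b')$ and $O(q)$ bits of accuracy at the nodes. This determines $|\varphi(\mathrm i)|$ to within $2^{-b'/2}$. The result follows from (\ref{psi_phi}) with $b'=\poly(s,b)$.
\end{proof}

For a symmetric $h\times h$ matrix $B$ and an integer $r\ge0$, define
$$M_r(B)=\int_{[0,\infty)^h}(y^TBy)^r\,e^{-\one^Ty}\,dy.$$
This is a homogeneous polynomial of degree $r$ in the entries of $B$, with integer coefficients. The next lemma says that, to all orders in $\epsilon$, the function $\Psi$ depends on $g$ only through $J$.

\begin{lemma}\label{lem:rotate}
There is an absolute constant $C$ such that, for all integers $p\ge h$ and all $0<\epsilon\le1/(8p+8)$,
$$\bigg|\Psi(\epsilon)-\mathrm i^hJ\sum_{r=0}^p\frac{M_r(Q)}{r!}\,\epsilon^r\bigg|\le2^s\,(Cp^2\epsilon)^{p+1}.$$
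\end{lemma}

\begin{proof}
Let $\eta=1/(4\epsilon)$ and $E(z)=\exp(\mathrm i\one^Tz-\epsilon z^TQz)$. For $y\in[0,\eta]^h$ we have $\epsilon y^TQy\le2\epsilon\eta\,\one^Ty=\frac12\one^Ty$. So, for real $x$ and such $y$,
\begin{equation}\label{modulus}
|E(x+\mathrm iy)|=\exp\big(-\one^Ty+\epsilon y^TQy-\epsilon x^TQx\big)\le\exp\big(-\tfrac12\one^Ty-\epsilon|x|^2\big).
\end{equation}

The integral of $E$ over the orthant with signs $\xi$ is $\xi_1\cdots\xi_h$ times the contour integral in which each $z_j$ runs from $0$ to $\xi_j\infty$. By Cauchy's theorem and (\ref{modulus}), we may replace these contours, one at a time, by the paths that go vertically from $0$ to $\mathrm i\eta$ and then horizontally to $\mathrm i\eta+\xi_j\infty$. The part on which all coordinates are vertical is the same for every $\xi$. It equals $\mathrm i^h\Omega$, where
$$\Omega=\int_{[0,\eta]^h}\exp\big(-\one^Ty+\epsilon y^TQy\big)\,dy.$$
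On the remaining part some $y_j$ equals $\eta$. By (\ref{modulus}), that part contributes at most $e^{-\eta/2}(\eta+\frac12\sqrt{\pi/\epsilon})^h\le e^{-\eta/2}\epsilon^{-h}$. We sum over $\xi$ and use $e^{-\eta/2}\le k!\,(8\epsilon)^k$ with $k=p+h+1\le2p+1$. This gives
\begin{equation}\label{vertical}
|\Psi(\epsilon)-\mathrm i^hJ\Omega|\le2^{s+h}e^{-\eta/2}\epsilon^{-h}\le2^s(C_1p^2\epsilon)^{p+1}.
\end{equation}

It remains to expand $\Omega$. For $y\ge0$, put $u=\epsilon y^TQy$ and $w=2\epsilon(\one^Ty)^2$, so that $0\le u\le w$. Let $e_p(u)=\sum_{r\le p}u^r/r!$. Inside the cube $[0,\eta]^h$,
$$0\le e^u-e_p(u)\le e^{\one^Ty/2}\,w^{p+1}/(p+1)!.$$
Outside it we have $w\ge1/(8\epsilon)\ge p+1$, and so $e_p(u)\le(p+1)\,w^{p+1}/(p+1)!$. Therefore
\begin{align*}
\bigg|\Omega-\sum_{r=0}^p\frac{M_r(Q)}{r!}\epsilon^r\bigg|
&\le\frac{(2\epsilon)^{p+1}}{p!}\int_{[0,\infty)^h}(\one^Ty)^{2p+2}e^{-\one^Ty/2}\,dy\\
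&=\frac{(2\epsilon)^{p+1}\,2^{2p+h+2}\,(2p+h+1)!}{p!\,(h-1)!}\le(C_2p^2\epsilon)^{p+1}.
\end{align*}
Here $C_1$ and $C_2$ are absolute constants. Combining this with (\ref{vertical}) and $|J|\le2^{s+h}$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:moments}
For every symmetric $B$ with $b$-bit entries, $M_r(B)$ can be computed exactly in time $\poly(s,b,r)$.
\end{lemma}

\begin{proof}
First let $B=Q$ with $I\preceq Q\preceq2I$. Take $p\ge\max(h,9r,2)$ and the nodes $\epsilon_j=jp^{-8}$ for $j=1,\ldots,p+1$. Every $M_k(Q)$ is positive, so Lemma~\ref{lem:rotate} shows that $|\Psi(\epsilon_j)|$ is within $2^s(2Cp^{-5})^{p+1}$ of $|J|\sum_{k\le p}M_k(Q)\epsilon_j^k/k!$. By Lemma~\ref{lem:continue} we can compute $|\Psi(\epsilon_j)|$ to the same accuracy in time $\poly(s,b,p)$.

Now interpolate and read off the coefficient of $\epsilon^r$. The absolute values of all coefficients of the Lagrange polynomials for the nodes $1,\ldots,p+1$ add up to at most
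$$\sum_{j=1}^{p+1}\frac{(p+2)!}{(j-1)!\,(p+1-j)!}=(p+2)(p+1)2^p\le8^{p+1}.$$
Since $r!\,p^{8r}\le p^p$ and $|J|\ge2^{-s}$, we obtain $M_r(Q)$ with error at most
$$\frac{r!\,p^{8r}}{|J|}\,8^{p+1}\,2^{s+1}(2Cp^{-5})^{p+1}\le2^{2s+1}(16Cp^{-4})^{p+1}.$$
If $D$ is a common denominator of the entries of $Q$, then $D^rM_r(Q)$ is an integer. A suitable $p=\poly(s,b,r)$ makes the error less than $\frac12D^{-r}$, and rounding gives the exact value.

For general $B$, the function $\tau\mapsto M_r(\frac32I+\tau B)$ is a polynomial of degree at most $r$, in which $\tau^r$ has coefficient $M_r(B)$. We evaluate it at $r+1$ rational points with $\|\tau B\|\le\frac12$ and interpolate.
\end{proof}

\subsection{Completion of the proof}

Let $U$ be uniform on the simplex $\Delta=\{u\ge0:\one^Tu=1\}$. Substituting $y=\rho u$ with $u\in\Delta$ gives
\begin{equation}\label{simplex}
M_r(B)=\frac{(2r+h-1)!}{(h-1)!}\,\EE(U^TBU)^r.
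\end{equation}

\noindent\textbf{Proof of (a).} With $q(y)=(y-a)^T\Sigma^{-1}(y-a)$, we have
$$\Phi_h(a;\Sigma)=(2\pi)^{-h/2}(\det\Sigma)^{-1/2}\int_{[0,\infty)^h}e^{-q(y)/2}\,dy.$$
Put $\rho_0=b+h+3$ and $\rho_1=2h\rho_0$. By Gaussian tail bounds, clipping each $a_i$ to $[-\rho_0,\rho_0]$ and restricting the integral to $\one^Ty\le\rho_1$ changes the value by less than $2^{-b-1}$. On this region $q\le\poly(h,b,\|\Sigma^{-1}\|)$, so the exponential may be replaced by a Taylor polynomial of degree $\poly(h,b,\|\Sigma^{-1}\|)$.

For $u\in\Delta$ we have $q(\rho u)=u^TB_\rho u$, where $B_\rho=(\rho I-a\one^T)^T\Sigma^{-1}(\rho I-a\one^T)$. By (\ref{simplex}),
$$\int_{y\ge0,\ \one^Ty\le\rho_1}q(y)^r\,dy=\frac1{(2r+h-1)!}\int_0^{\rho_1}\rho^{h-1}M_r(B_\rho)\,d\rho.$$
Here $M_r(B_\rho)$ is a polynomial in $\rho$ of degree at most $2r$. We find it by Lemma~\ref{lem:moments} and interpolation, and integrate it exactly.

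\medskip
\noindent\textbf{Proof of (b).} We follow~\cite{BBDKV}. Let $B$ be the adjacency matrix of a graph with clique number $\omega$. The Motzkin--Straus theorem~\cite{MS} states that $\max_{u\in\Delta}u^TBu=1-1/\omega$. Let $u^*$ be a maximiser and $0<\theta<1$. The set $(1-\theta)u^*+\theta\Delta$ has probability $\theta^{h-1}$, and the entries of $B$ are nonnegative. Hence
$$\theta^{(h-1)/r}(1-\theta)^2(1-1/\omega)\le\big[\EE(U^TBU)^r\big]^{1/r}\le1-1/\omega.$$
With $\theta=1/(16h^2)$ and $r=24h^4$, the two bounds differ by at most $1/(4h^2)$. Distinct possible values of $1-1/\omega$ differ by more than $1/h^2$. So $M_r(B)$ determines $\omega$.

\medskip
\noindent\textbf{Proof of (c).} Let $D=(D_{ij})$ be the $k\times k$ matrix. For an integer $1\le w\le2k$, choose $2k$ disjoint groups of $w$ coordinates of $y$, which is possible because $4k^2\le h$. Let $\Gamma_1,\ldots,\Gamma_k,\Gamma_1',\ldots,\Gamma_k'$ be the sums over the groups. Under the density $e^{-\one^Ty}$ they are independent, and each has $e$th moment $w(w+1)\cdots(w+e-1)$. Lemma~\ref{lem:moments} computes
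$$\chi(w)=\EE\Big(\sum_{i,j}D_{ij}\Gamma_i\Gamma_j'\Big)^k.$$
Expanding the power shows that $\chi$ is a polynomial in $w$ of degree at most $2k$ with $\chi(0)=0$, so we can interpolate it. At $w=-1$ the expression for the $e$th moment is $-1$ for $e=1$ and $0$ for $e\ge2$. Thus only the monomial $\Gamma_1\cdots\Gamma_k\Gamma_1'\cdots\Gamma_k'$ survives, and $\chi(-1)=k!\,\per D$.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

A \emph{pattern} is a set $S$ of hidden units. Write $W_\nu^S(x)$ for the pre-activation of unit $\nu$ when the ReLU is replaced by the identity on $S$ and by zero elsewhere. It is an affine function of $x$. We take $\cA$ to consist of the zero sets of all nonconstant $W_\nu^S$. There may be exponentially many of them, but low order forces almost all jumps to vanish.

\begin{lemma}\label{lem:count}
An MLP of order $h$ with $N$ hidden units in $L$ layers has at most $(N+1)^{h(L+1)}$ essential flags.
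\end{lemma}

\begin{proof}
Choose an affine subspace $\mathcal E$ of dimension $h$ in general position. It meets each flat of codimension $k\le h$ in dimension $h-k$, and it misses all other flats. In particular, distinct flags of length at most $h$ have distinct traces on $\mathcal E$.

We claim that the iterated jump along an essential flag $H_0\supset\cdots\supset H_k$ is nonzero at some point of $\mathcal E\cap H_k$. We use downward induction on $k$. The claim is clear if the jump is constant on $H_k$. Otherwise the flag extends by some $H_{k+1}$ to an essential flag, and $k+1\le h$ by Lemma~\ref{lem:jumps}. By induction, the next jump is nonzero at a point of $\mathcal E\cap H_{k+1}$. The subspace $\mathcal E\cap H_k$ crosses $H_{k+1}$ at this point, so the original jump is nonzero on one of the two sides. This proves the claim.

Jumps commute with restriction to $\mathcal E$, since the transversal vectors can be chosen parallel to $\mathcal E$. It therefore suffices to count the essential flags of the restricted step function, whose values are still affine functions on $\RR^m$. This step function is $\sum_SP_S\ind_{C_S}$. Here $C_S\subset\mathcal E$ is the set where exactly the units of $S$ have positive pre-activation, and $P_S$ is the corresponding piece. Only those $C_S$ with nonempty interior in $\mathcal E$ matter. Each layer cuts each region of the preceding layers into at most $(N+1)^h$ such parts, so there are at most $(N+1)^{hL}$ of them.

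Each $C_S$ is defined by $N$ linear inequalities. By the first paragraph of the proof of Lemma~\ref{lem:jumps}, $\ind_{C_S}$ has at most $N^k$ essential flags of length $k$. A flag that is essential for the sum is essential for some term, and $\sum_{k\le h}N^k\le(N+1)^h$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.} By Lemmas~\ref{lem:jumps} and~\ref{lem:count}, both $F$ and $F^2$ are sums of $n^{O(hL)}$ terms of the form $P\,\ind\{\ell_1>0,\ldots,\ell_k>0\}$. In each term $k\le2h$, the $\ell_i$ are affine, $P$ has degree at most $2$, and the description has $\poly(n)$ bits. We build these terms into the circuit. It remains to evaluate the expectation of each to $\poly(n,b)$ bits.

Apply Gram--Schmidt orthogonalisation, in the inner product given by $\Lambda$, to the $\nabla\ell_i$ followed by the coordinate vectors, and rescale by powers of two. This gives rational affine coordinates that are independent centred Gaussians with variances in $[1,4]$. The $\ell_i$ depend on at most the first $k$ of them, and we integrate out the others exactly.

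We truncate the remaining integral to a cube of side $\poly(n,b)$ and replace the exponential by a Taylor polynomial of degree $\poly(n,b)$. We are left with the integral of a polynomial over a polytope of dimension at most $k$ with at most $3k$ facets. Its barycentric subdivision has at most $(3k)^k$ simplices. We map each to the standard simplex and integrate the $(nb)^{O(k)}$ monomials explicitly. The cost per term is $(nb)^{O(k+1)}$, which proves the theorem.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

Write $W_\nu(x)$ for the true pre-activation of unit $\nu$. Let $\mu$ be a hidden unit, and let $\nu$ be a unit in a later layer or the output. Define $\gamma_{\mu\nu}^S$ as the sum, over all paths from $\mu$ to $\nu$ whose intermediate units lie in $S$, of the product of the weights along the path. We require two conditions.
\begin{itemize}
\item[(G1)] $A_1$ has rank $R$, and $\gamma_{\mu\nu}^S\ne0$ whenever $S$ meets every layer strictly between $\mu$ and $\nu$.
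\item[(G2)] For every $S$ and $x$, the gradients $\nabla W_\nu^S$ of the hidden units with $W_\nu^S(x)=0$ are linearly independent.
\end{itemize}
Condition (G1) excludes the zeros of finitely many nonzero polynomials. For (G2), fix the weights, a pattern $S$ and a set of units with dependent gradients. These units have a common zero only if their constant terms $W_\nu^S(0)$ satisfy a nontrivial linear relation. The vector of all constant terms is a unitriangular linear function of the biases, so this happens only for a null set of biases. Thus (G2) fails on a semialgebraic null set, and such a set lies in a proper algebraic subset.

Both $F$ and $\ind\{F\le y\}$ factor through a linear map of rank $R$. By Lemma~\ref{lem:jumps}, their orders are at most $R$.

\medskip
\noindent\textbf{Proof of (a).} Call $x$ \emph{live} if every hidden layer has a unit with $W_\nu(x)\ge0$. If no point is live, then $F$ is locally constant and hence constant. Assume therefore that live points exist.

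\emph{Case 1: no unit beyond the first layer vanishes at a live point.} Fix a live point. Let $O$ be the open set on which all units beyond the first layer have the same nonzero signs as at that point, and let $x$ lie in its closure. If some first-layer unit is nonnegative at $x$, then $x$ is live, so no later unit vanishes and $x\in O$. Otherwise the later pre-activations are constant near $x$, and again $x\in O$. Hence $O=\RR^m$, and $F$ is an affine function of $X^1$.

\emph{Case 2: some unit $\nu$ in a layer $l\ge2$ vanishes at a live point $x_0$.} Choose $l$ as large as possible, and let $S=\{\mu:W_\mu(x_0)\ge0\}$. Let $\Pi$ be the polyhedron defined by $W_\nu^S=0$ and, for the units $\mu$ in layers before $l$, by $W_\mu^S\ge0$ if $\mu\in S$ and $W_\mu^S\le0$ otherwise. It contains $x_0$, and on it $W_\mu=W_\mu^S$ for all units in layers up to $l$.

Consider the points of $\Pi$ at which the units after layer $l$ have the same nonzero signs as at $x_0$. They form a relatively open set. A limit of such points is live, so by the choice of $l$ no unit after layer $l$ vanishes there. The set is therefore also closed, and it is all of $\Pi$.

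Take $v$ in a minimal face of $\Pi$. The constraints of $\Pi$ include the whole first layer, so they have rank $R$, and at least $R$ of them are tight at $v$. Let $S_0=\{\mu:W_\mu(v)>0\}$, so that $W_\mu^{S_0}(v)=W_\mu(v)$ for all $\mu$. All gradients lie in the column space of $A_1$, so by (G2) at most $R$ units vanish at $v$. The vanishing units are thus $\nu$ and a set $\mathcal K$ of $R-1$ units from earlier layers. By (G2), the $R$ affine functions $z_\mu=W_\mu^{S_0}$, for $\mu\in\mathcal K\cup\{\nu\}$, have independent gradients.

Write $\gamma=\gamma^{S_0}$. Near $v$ all other units keep their signs, so
$$W_\mu=z_\mu+\sum_{\mu'}\gamma_{\mu'\mu}(W_{\mu'})_+\quad(\mu\in\mathcal K\cup\{\nu\}),\qquad F=\text{affine}+\sum_{\mu\in\mathcal K\cup\{\nu\}}\gamma_{\mu,\mathrm{out}}(W_\mu)_+,$$
where $\mu'$ runs over the units of $\mathcal K$ in layers before $\mu$. The pattern $S_0$ meets every layer before $l$, because $\nabla z_\nu\ne0$. It meets every layer after $l$, because those layers have the same nonzero signs as at the live point $x_0$. By (G1), $\gamma_{\nu,\mathrm{out}}\ne0$ and $\gamma_{\mu\nu}\ne0$ for all $\mu\in\mathcal K$.

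We now compute the jump of $F$ across $H=\{z_\nu=0\}$ near $v$. The terms with $\mu\in\mathcal K$ depend only on $z_{\mathcal K}=(z_\mu)_{\mu\in\mathcal K}$ and have no jump. The remaining term is
$$\gamma_{\nu,\mathrm{out}}\big(z_\nu+\psi(z_{\mathcal K})\big)_+,\qquad\text{where}\qquad\psi=\sum_{\mu\in\mathcal K}\gamma_{\mu\nu}(W_\mu)_+.$$
If $z_\mu<0$ for all $\mu\in\mathcal K$, then $\psi=0$. If some $z_\mu>0$, then an earliest such unit is active. On each linear region the $W_\mu$ are unitriangular functions of $z_{\mathcal K}$, and so they are linearly independent. Hence $\psi\ne0$ almost everywhere in this case, and there is no jump across $H$. Near $v$ we therefore have
\begin{equation}\label{corner}
\partial_HF=\pm\gamma_{\nu,\mathrm{out}}\,z_\nu\prod_{\mu\in\mathcal K}\ind\{z_\mu<0\},
\end{equation}
where the value $z_\nu$ is a nonzero element of the space of affine functions. Taking further jumps across the $R-1$ hyperplanes $z_\mu=0$ gives an essential flag of length $R$. By Lemma~\ref{lem:jumps}, $h(F)=R$.

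\medskip
\noindent\textbf{Proof of (b).} Append a hidden layer consisting of one unit $\nu$, with pre-activation $F-y$ and output weight $1$. Impose (G1) and (G2) on this network. If $F(x_0)=y$, then (G2) shows that $\nabla W_\nu^S\ne0$ for the pattern $S$ of positive units at $x_0$. So $S$ meets every earlier layer, and $x_0$ is live. We are in Case 2 with $l=L+1$. Near the point $v$ constructed there, $\ind\{F\le y\}=\ind\{z_\nu+\psi(z_{\mathcal K})\le0\}$. As in (\ref{corner}), its jump across $H$ is $\pm\prod_{\mu\in\mathcal K}\ind\{z_\mu<0\}$, and so its order is $R$.\hfill$\Box$

\end{document}
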